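# Exponential decorrelation of collective oscillations in rate models with strong local inhibition and long-range excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two firing-rate populations that oscillate because of delayed self-inhibition and excite each other with an equal or longer delay. In the limit of strong inhibition we prove that this deterministic system can have a chaotic attractor on which the autocorrelograms and crosscorrelograms decay exponentially. For the threshold-linear model of Battaglia, Brunel and Hansel, with their local delay 0.1, this holds for all excitatory couplings between 3 and 40 outside a set whose measure tends to zero. For every smooth increasing rectifier of finite order at threshold, we find an explicit critical coupling in the limit of short local delay. Below it the two populations have a stable phase-locked oscillation. Above it they decorrelate for most couplings. The decay rate is shown to be positive but is not estimated.

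---

Cortical gamma rhythms keep their phase for only a few cycles [1]. Networks with delayed inhibition reproduce the rhythm, but their correlograms are usually damped by finite-size fluctuations, which vanish in large networks [2].

Battaglia, Brunel and Hansel [3] proposed a deterministic explanation. In their simulations, two inhibitory oscillators coupled by excitation became chaotic and lost coherence. They conjectured that this is a general property of oscillations generated by local inhibition. Later simulations support the idea [4]. Chaos alone would not prove it, since a chaotic population driven by a periodic one can keep sharp spectral lines forever. Here we prove the decay of correlations itself, both in their rate model and for a broad class of transfer functions.

The model is

$$\dot m_{1,2}(t)=-m_{1,2}(t)+\Phi\big[h_{ext}+K_0\,m_{1,2}(t-D)+K_1\,m_{2,1}(t-\bar D)\big],\tag{1}$$

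with $h_{ext}>0$, $K_0<0<K_1$ and $0<D\le\bar D$. We assume that $\Phi$ is a *rectifier of order* $\nu\in\{1,2,\dots\}$. This means that $\Phi(y)=0$ for $y\le0$, that $\Phi(y)=y^\nu\psi(y)$ for $y\ge0$ with $\psi$ smooth and $\psi(0)>0$, and that $\Phi'(y)>0$ for $y>0$. Examples are the threshold-linear function $[y]_+$ used in [3], $[y]_+^2$, and $\tanh[y]_+$.

We say that the network *decorrelates* if there are a nonempty open set $\mathcal U\subset C([-\bar D,0],\mathbb R^2)$ of initial histories and an invariant probability measure $\mu$ with the following properties. They must hold for every history in $\mathcal U$ whose value $m(0)$ lies outside a set of zero area.

1. Time averages of continuous observables converge to their $\mu$-averages.
2. The Lyapunov exponent $\limsup_{t\to\infty}t^{-1}\log\|\partial m(t)/\partial m(0)\|$ is positive.
3. There are $C,\gamma>0$ such that, for $i,j\in\{1,2\}$ and $t\ge0$,

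$$\Big|\lim_{T\to\infty}\frac1T\int_0^Tm_i(s)\,m_j(s+t)\,ds-\langle m_i\rangle_\mu\langle m_j\rangle_\mu\Big|\le Ce^{-\gamma t}.\tag{2}$$

We begin with a single population, scaled so that $h_{ext}=1$. When $|K_0|$ is large, it fires freely for a time $D$. Its own inhibition then arrives and stops it within a time of order $|K_0|^{-1/(\nu+1)}$. A silence of duration about $\log|K_0|$ follows (compare [5]). The burst is described by

$$P(t)=\int_0^te^u\,\Phi(1-e^{-u})\,du,\qquad A=P(D).$$

With coupling, we consider states in which a leader population fires first and a laggard follows. Each common silence erases all of the history except one number $x$, the residual inhibition of the laggard. The delay equation therefore reduces exactly to a map of an interval. As $K_0\to-\infty$ this map converges to a map $f_0$ that does not depend on $\bar D$. For $x\ge0$ the laggard fires spontaneously and $f_0(x)=x-1$. For $x\le0$ it is triggered a time $z\in[0,D)$ before the leader's burst has finished arriving, and

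$$\begin{aligned}x&=-1-\frac{1-e^{-z}}{\ell A}+\frac{P(D-z)}A,\\ f_0&=-1-\frac{1-e^{-z}}{\ell A}+\frac1{A^2}\int_0^D\Pi\int_0^1\Phi'\big(1-e^{-t}+\theta\ell e^{z-t}\Pi\big)\,d\theta\,dt.\end{aligned}\tag{3}$$

Here $\ell=K_1e^{-D}$ and $\Pi=P(D-z+\min(t,z))-P(D-z)$. For short delays $f_0$ approaches the skew tent map

$$F_\lambda(x)=\begin{cases}-1-\lambda x,&x\le0,\\ x-1,&x\ge0,\end{cases}\qquad \lambda=\frac{2K_1}{K_1^*}-1,\qquad K_1^*=\frac{2}{(\nu+1)\,\psi(0)\,(h_{ext}D)^{\nu-1}},\tag{4}$$

where we have restored $h_{ext}$. In the threshold-linear model $K_1^*=1$. Couplings below $K_1^*$ give phase-locking.

**Theorem 1.** *Fix a rectifier, $h_{ext}$, and a compact interval $\mathcal J\subset(-1,1)$. Let $D$ be small enough, let $\bar D\ge D$, and let $|K_0|$ be large enough, depending on $D$ and $\bar D$. Then for every $\lambda\in\mathcal J$ an open set of histories converges to a periodic solution in which each population fires one burst per cycle.*

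Stronger excitation destroys coherence. The next result uses the transfer function and local delay of [3]. Its range of couplings includes $K_1=13$, where asymmetric chaos was observed there.

**Theorem 2.** *Let $\Phi(y)=[y]_+$ and $D=0.1$, and fix $h_{ext}$ and $\bar D\ge D$. The network decorrelates for all $K_1\in[3,40]$ outside a set whose Lebesgue measure tends to zero as $K_0\to-\infty$.*

The conclusion does not depend on the threshold-linear form, and for short delays it extends down to $K_1^*$.

**Theorem 3.** *Fix a rectifier, $h_{ext}$, a compact interval $\mathcal J\subset(1,\infty)$, and $\eta>0$. Let $D$ be small enough, let $\bar D\ge D$, and let $|K_0|$ be large enough, depending on $D$ and $\bar D$. Then the network decorrelates for all $\lambda\in\mathcal J$ outside a set of measure less than $\eta$.*

In all three theorems the same population leads in every cycle. Exchanging the populations gives a second attractor.

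The proofs are in the Supplementary Material, and they separate two mechanisms. Chaos comes from the abrupt end of the leader's burst, which puts a corner in $f_0$. Decorrelation comes from the laggard's feedback, which makes the cycle length depend on $x$. At finite $K_0$ the corner is rounded into a quadratic minimum, so periodic windows appear. Near each of the couplings used in our proofs, these windows have total measure of exact order $|K_0|^{-1/(\nu+1)}$.

These results establish the conjectured loss of coherence for strongly inhibited rate models, in the ranges stated. We give no numerical bound on the required $|K_0|$, and we do not exclude other attractors. In our regime the cycle length fluctuates only by $O(1/|K_0|)$. We therefore do not obtain the fast decorrelation seen in the symmetric chaotic state of [3]. Conductance-based networks are not covered.

Earlier proofs of chaos in delay equations used reductions to interval maps for piecewise constant feedback and its smooth approximations [6]. Symbolic dynamics was recently established for the Mackey–Glass equation with computer assistance [7], which leaves the behavior of typical solutions open. Chaotic attractors with physical measures are known for periodically kicked oscillators at parameter sets of positive measure [8], but periodic forcing prevents mixing in continuous time. We know of no earlier proof of exponential mixing in continuous time for a deterministic delayed rate model. Our argument adapts the parameter exclusion of Jakobson, Benedicks and Carleson, and Tsujii [9], and the inducing and growth arguments of Young and Chernov [10]. Its last step is a theorem of Araújo and Melbourne [11], which builds on work of Dolgopyat and of Baladi and Vallée.

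[1] A. K. Kreiter and W. Singer, J. Neurosci. **16**, 2381 (1996); J. Csicsvari et al., Neuron **37**, 311 (2003).

[2] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[3] D. Battaglia, N. Brunel and D. Hansel, Phys. Rev. Lett. **99**, 238106 (2007), arXiv:0711.2001.

[4] D. Battaglia and D. Hansel, PLoS Comput. Biol. **7**, e1002176 (2011), arXiv:1112.4059.

[5] A. Roxin, N. Brunel and D. Hansel, Phys. Rev. Lett. **94**, 238103 (2005).

[6] U. an der Heiden and M. C. Mackey, J. Math. Biol. **16**, 75 (1982); U. an der Heiden and H.-O. Walther, J. Differential Equations **47**, 273 (1983).

[7] O. Hénot, J.-P. Lessard and J. D. Mireles James, arXiv:2612.30419.

[8] Q. Wang and L.-S. Young, Commun. Math. Phys. **240**, 509 (2003).

[9] M. Jakobson, Commun. Math. Phys. **81**, 39 (1981); M. Benedicks and L. Carleson, Ann. Math. **133**, 73 (1991); M. Tsujii, Tokyo J. Math. **16**, 295 (1993).

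[10] L.-S. Young, Ann. Math. **147**, 585 (1998); N. Chernov, J. Stat. Phys. **94**, 513 (1999).

[11] V. Araújo and I. Melbourne, Ann. Henri Poincaré **17**, 2975 (2016), arXiv:1504.04316.

[12] S. Ito and T. Sadahiro, Integers **9**, 239 (2009); L. Liao and W. Steiner, Ergodic Theory Dynam. Systems **32**, 1673 (2012), arXiv:1101.2366.

---

# Supplementary Material

The letters $C,c$ denote positive constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

## A. The return map

Replacing $m$ by $m/h_{ext}$ and $\Phi(y)$ by $\Phi(h_{ext}y)/h_{ext}$, we take $h_{ext}=1$. Put

$$K=|K_0|e^D,\qquad L=K_1e^{\bar D},\qquad \epsilon=K^{-1/(\nu+1)},\qquad s_0=D+\bar D.$$

The variables $u_i=e^tm_i$ satisfy

$$\dot u_i=e^t\,\Phi\big(e^{-t}[e^t-Ku_i(t-D)+Lu_j(t-\bar D)]\big),\qquad j\ne i.$$

If $u$ has been constant for a time $\bar D$, the square bracket equals $e^t-b_i$, where $b_i=Ku_i-Lu_j$. A shift of time multiplies $(b_1,b_2)$ by a constant. We normalize $b_1=1<b_2=b$, so that population 1 starts to fire at $t=0$. The state at that moment is determined by $b$. Define $x$ by

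$$b=e^{s_0}+LA(1+x).$$

Fix $\Phi,D,\bar D$. Let $K_1$ range over a compact interval, and let $x$ range over a compact interval $I$ around $0$ on which $b>e^{\bar D}$.

**Lemma 1.** *For small $\epsilon$, after one burst of each population the solution reaches a state of the same kind. Its coordinate $f(x)$ and the elapsed time $\tau(x)$ are $C^2$ in $x$ and $C^1$ in $K_1$. There is a constant $B$ such that the following hold uniformly as $\epsilon\to0$.*

*(a) $f\to f_0$ and $\partial_{K_1}f\to\partial_{K_1}f_0$ on $I$, and $f'\to f_0'$ on $|x|\ge B\epsilon$.*

*(b) $\tau'=-(L^2A/K)\,(f'+o(1))$.*

*(c) Suppose $f_0'<0$ on $I\cap(-\infty,0]$. After a translation of $x$ by $O(\epsilon)$, which preserves (a) and (b),*

$$xf'(x)>0\ \ (x\ne0),\qquad |f'(x)|\asymp\min(1,|x|/\epsilon),\qquad |xf''(x)|\le B|f'(x)|.\tag{5}$$

*Proof.* **One burst.** Let $g$ be $C^1$ with $g'\asymp1$ on bounded intervals. Let $g(s)=b$ and $H(t)=e^{-t}(g(t)-b)$. Consider

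$$\dot w=e^t\Phi\big(H(t)-Ke^{-t}w(t-D)\big),\qquad w=0\text{ for }t\le s.$$

On $[s,s+D]$ we have $\dot w=e^t\Phi(H)$. At $t=s+D+\epsilon v$ the argument of $\Phi$ is

$$X(v)=E(v)-e^{-D-\epsilon v}\int_0^ve^{\epsilon u}\,\Phi_\epsilon(G(u))\,du,$$

where

$$E(v)=H(s+D+\epsilon v),\qquad G(u)=H(s+\epsilon u)/\epsilon,\qquad \Phi_\epsilon(y)=y^\nu\psi(\epsilon y).$$

Here $E\asymp1$, $E'=O(\epsilon)$ and $G(u)\asymp u$. So, for a large fixed $V$, the function $X$ has exactly one zero $\sigma$ in $[0,V]$. This zero is simple and $\sigma\asymp1$.

For $v\ge V$ we have $Kw(t-D)\ge cV^{\nu+1}$, which keeps the argument negative until $t=s+2D$. After that $Kw(t-D)\ge cK$, so nothing more happens until $e^t$ is of order $K$. The total increase of $w$ is

$$U=\int_s^{s+D}e^t\Phi(H)\,dt+\epsilon\int_0^\sigma e^{s+D+\epsilon v}\Phi(X)\,dv.\tag{6}$$

Now differentiate in $b$. The integrand vanishes at both ends of the burst, and $\partial_bw(t)=-\int_s^t\Phi'(H)$ for $t\le s+D$. Hence $U'=Q_2-Q_1$, where

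$$Q_1=\int_s^{s+D}\Phi'(H)\,dt,\qquad Q_2=\int_0^\sigma\Phi'(X(v))\Big[\int_0^v\Phi_\epsilon'(G(u))\,du-\epsilon\Big]dv.\tag{7}$$

By the implicit function theorem, $\sigma$, $Q_2$ and the last integral in (6) are $C^1$ functions of $(E,G)\in C^1[0,V]\times C^0[0,V]$. They and their derivatives are continuous in $\epsilon$, including at $\epsilon=0$.

**One cycle.** The increase of $u_1$ is the burst with $g=e^t$ and $s=0$. Call it $P_\epsilon$. It equals $P$ on $[0,D]$ and has total $A_\epsilon=A+O(\epsilon)$. The increase of $u_2$ is the burst with

$$g(t)=e^t+LP_\epsilon(t-\bar D).$$

This second burst starts at $s>\bar D$. It reaches population 1 after time $2D$, when the self-inhibition there is already of order $K$, so it does not alter $P_\epsilon$. A long common silence follows. The next value of $b$ and the cycle length are

$$b^+=\frac{b+KU-LA_\epsilon}{1+KA_\epsilon-LU},\qquad \tau=\log(1+KA_\epsilon-LU).\tag{8}$$

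As a function of $(b,U,L)$, $b^+$ tends to $U/A$ with all derivatives. By (6), $U$ tends to $U_0=\int_s^{s+D}e^t\Phi(H)\,dt$, computed with $P(\min(t,D))$ in place of $P_\epsilon(t)$. Since $U_0\ge Ae^s$, we have $b^+>1$, so population 1 leads again.

For $s\ge s_0$ we have $U_0=Ae^s$, which gives $f_0(x)=x-1$. Setting $s=s_0-z$ gives (3). Since $U'$ is bounded, (8) also gives (b).

**Derivatives away from the corner.** For $t>\bar D$, the function $g''$ is locally bounded uniformly in $\epsilon$, except in the layer $[s_0,s_0+C\epsilon]$. The time $s+D$ lies beyond this layer. Thus $\partial_sE$ and $\partial_sQ_1$ are bounded, and

$$\partial_sG(u)=-G(u)+e^{-s-\epsilon u}\,[g'(s+\epsilon u)-g'(s)]/\epsilon.$$

These derivatives are continuous in $s$, so $f$ is $C^2$. Outside a window $|s-s_0|\le C\epsilon$, which corresponds to $|x|=O(\epsilon)$, the derivative $\partial_sG$ is bounded. Hence so is $f''$. There we also have $G(u)=e^{-s}g'(s)u+O(\epsilon)$, so (7) gives

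$$Q_2=e^{s+D}\Phi(H(s+D))/g'(s)+o(1).$$

This says that $U'\to U_0'$ outside the window.

**The window.** Put $s=s_0+\epsilon\xi$ and $E_0=1-e^{-D}$. The formula for $X$, applied to the leader, shows that $e^{-s_0}g'(s_0+\epsilon v)$ converges locally uniformly to

$$\Gamma'(v)=1+\ell e^D\,\Phi\Big(E_0-\frac{e^{-D}\psi(0)}{\nu+1}[v]_+^{\nu+1}\Big).$$

This function is positive and Lipschitz. It has a negative derivative on an interval $(0,v_*)$ and is constant on each side of that interval.

Consequently $E\to E_0$ and $G(u)\to\Gamma(\xi+u)-\Gamma(\xi)$, together with their $\xi$-derivatives. Also $\partial_\xi Q_1\to0$. So $f'$, as a function of $\xi$, converges locally in $C^1$ to a limit $\Psi(\xi)$.

In the limit of (7), take $X$ and $\theta=G(u)/G(v)$ as integration variables. This gives

$$Q_2=e^D\int_0^{E_0}\Phi'(X)\int_0^1\frac{\nu\theta^{\nu-1}}{\Gamma'(\xi_\theta)}\,d\theta\,dX,\qquad \Gamma(\xi_\theta)=(1-\theta)\Gamma(\xi)+\theta\,\Gamma(\xi+v).$$

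At fixed $X$, the integral $\int_\xi^{\xi+v}(\Gamma(y)-\Gamma(\xi))^\nu dy$ is fixed. So $\xi+v$ increases with $\xi$, and $\partial_\xi\xi_\theta\ge1-\theta$. Therefore $\Psi$ is nondecreasing, and $\Psi'>0$ whenever $(\xi,\xi+\sigma)$ meets $(0,v_*)$.

If these intervals do not meet, $\Gamma'$ is constant on $(\xi,\xi+\sigma)$, and $\Psi$ equals $f_0'(0^-)$ or $f_0'(0^+)=1$. Under the hypothesis of (c), $\Psi$ thus has exactly one zero, and it is simple. So $f'$ has a unique zero $x_c=O(\epsilon)$. We have $f''\asymp1/\epsilon$ within distance $c\epsilon$ of $x_c$, and $|f''|\le C/\epsilon$ throughout the window. Moving $x_c$ to $0$ gives (5).

**Dependence on the coupling.** At fixed $s$, $\partial_LE$ and $\partial_LG$ are bounded. So $\partial_LU'$ is bounded, and by (6) $\partial_LU$ converges uniformly. To pass to fixed $x$, note that

$$\partial_Ls\big|_x=\frac{A(1+x)-P_\epsilon(s-\bar D)}{g'(s)}.$$

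This is $O(\epsilon)$ in the window and converges uniformly outside it. Hence $\partial_Lf$ converges uniformly and $\partial_Lf'$ is bounded. It follows that $\partial_Lx_c=O(\epsilon)$, so the translation preserves (a). ∎

When $f$ maps $I$ into its interior, we define $\mathcal U$ as follows. Continue a history by the free decay $m(t)=e^{-t}m(0)$. Require that both arguments of $\Phi$ in (1) be negative on $[0,\bar D]$, and that $b_2/b_1$ correspond to an interior point $x$ of $I$.

These conditions are open, and they make the free decay the true solution until population 1 fires. They hold during each long silence, so $\mathcal U$ is nonempty and is revisited in every cycle. The coordinate $x$ is a smooth function of $m_2(0)/m_1(0)$ with nonzero derivative.

## B. Regular couplings

Write $a=K_1$. We call a value $a_0$ *regular* if its limit map $f_0$ satisfies conditions (R1)–(R3) below.

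**(R1)** $f_0'<-1$ on $[-1,0]$.

Then $I=[-1-\eta,\,f_0(-1-\eta)+\eta]$ is mapped into its interior for small $\eta$. In the coordinate $1-e^{-\eta x}$, with $\eta$ small, both branches satisfy $|f_0'|>e^\chi$ for some $\chi>0$. We use this coordinate for lengths and estimates in (R3)(i), (R3)(ii) and Sections C and D. The change preserves Lemma 1(a), (5) and the next condition.

**(R2)** The points $c_j=f_0^j(0)$, $j\ge1$, are nonzero, and

$$J=\sum_{j\ge1}\frac{\partial_af_0(c_j)}{(f_0^j)'(c_1)}\ne0.$$

The *cylinder* of a word in $\{-,+\}^m$ is the set of $x\in I$ for which $x,\dots,f_0^{m-1}(x)$ have these signs, where $0$ counts as either sign. A *clean branch* on a closed interval $Y$ is an inverse branch $h:Y\to I$ of some $f_0^k$, $k\geq1$, such that $0\notin f_0^j(h(Y))$ for $0\le j<k$.

If $h(Y)\subset Y$, repeating $h$ gives each $y\in Y$ a backward $f_0$-orbit $y=y_0,y_{-1},y_{-2},\dots$. In the original coordinate $x$, set

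$$\Sigma_h(y)=\sum_{i\ge0}\frac{dy_{-i}}{dy}.$$

**(R3)** There are $M$, $\rho>0$, a closed interval $Y$, and finitely many clean branches on $Y$ such that:

- (i) $e^{\chi M}>8$, and no closed interval of length $\rho$ meets three cylinders of length $M$;
- (ii) every closed subinterval of $I$ of length $\rho/3$ contains, in its interior, the image of one of the branches;
- (iii) two branches $h_1,h_2$ have disjoint images in the interior of $Y$, and $\Sigma_{h_1}-\Sigma_{h_2}$ has no zero on $Y$.

By compactness, (R3) persists under small piecewise $C^1$ perturbations of $f_0$. By Lemma 1(a) it also persists for $f$, when $a$ is near $a_0$ and $\epsilon$ is small.

**Proposition.** *Every regular $a_0$ lies in an open interval $\mathcal I$ with the following properties for small $\epsilon$. The network decorrelates for all $a\in\mathcal I$ outside a set of measure $O(\epsilon)$. The return map has an attracting cycle for a set of $a\in\mathcal I$ of measure $\asymp\epsilon$.*

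Sections C and D prove this. We choose a small number $\alpha$, then a large integer $N$, and finally shrink $\mathcal I$ and $\epsilon$.

## C. Exclusion of parameters

From now on $c_j=f^j(0)$. Put $\delta=3B\epsilon$, $\Delta=(-\delta,\delta)$ and $d(x)=\log^+(\delta/|x|)$. The *depth* of $x\in\Delta$ is $r=\lceil d(x)\rceil$. By Lemma 1,

$$|f'(x)|\ge e^{\chi-Cd(x)}\ \text{ on }I,\qquad |f'(x)|\asymp e^{-r},\quad|f(x)-c_1|\asymp\delta e^{-2r}\ \text{ on }\Delta.\tag{9}$$

By (R2), we may assume that $f^j(\Delta)$ stays a fixed distance from $0$ for $1\le j\le N$. In particular, visits to $\Delta$ are more than $N$ steps apart.

Call $a$ *slow up to time $n$* if $\sum_{j=1}^md(c_j)\le3\alpha m$ for all $m\le n$. For $j\le n$ this implies

$$|c_j|\ge\delta e^{-3\alpha j},\qquad |(f^j)'(c_1)|\ge e^{\chi j/2}.$$

Put $\vartheta_j=\alpha\delta e^{-4\alpha j}/4$. If $|y_j-c_j|\le2\vartheta_j$ for $j\le m\le n$, then $y_j$ has the sign of $c_j$ and $\sum_j|\log(y_j/c_j)|\le1$. By (5),

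$$\prod_{j=1}^m|f'(y_j)|\asymp|(f^m)'(c_1)|,\qquad\sum_{j=1}^md(y_j)\le3\alpha m+1.\tag{10}$$

For $x\in\Delta$, let $p(x)$ be the least $j\ge1$ with $|f^j(x)-c_j|>\vartheta_j$.

**Lemma 2.** *There is an integer $C_1$, independent of $\alpha$, with the following property. If $x$ has depth $r$ and $a$ is slow up to time $C_1r$, then $p=p(x)\le C_1r$ and*

$$|(f^{p-1})'(c_1)|\ge c\,\alpha\, e^{7r/4}.$$

*Proof.* For $j\le\min(p,C_1r)$, the mean value theorem with (9) and (10) gives

$$|f^j(x)-c_j|\asymp\delta e^{-2r}|(f^{j-1})'(c_1)|.$$

If $C_1$ is large, this exceeds $\delta$ at $j=C_1r$. So $p\le C_1r$. At $j=p$ the left side exceeds $\vartheta_p$. This gives the claim once $16\alpha C_1\le1$. ∎

Let $t_1$ be the first $t\ge1$ with $c_t\in\Delta$. Given $t_i$, let $r_i$ be the depth of $c_{t_i}$ and put $p_i=p(c_{t_i})$. Let $t_{i+1}$ be the first $t\ge t_i+p_i$ with $c_t\in\Delta$. The times $t_i\le t<t_i+p_i$ form a *bound block*. The remaining times form *free blocks*, during which the orbit is outside $\Delta$.

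We keep the parameters for which

$$\sum_{t_i\le m}r_i\le\alpha m\quad\text{for all }m.\tag{11}$$

If (11) holds for $m\le n$, then $a$ is slow up to time $n$. To see this, argue by induction on $m$. Since $C_1r_i\le t_i/16$, Lemma 2 applies at every $t_i\le m$. By (10), the $i$-th bound block contributes at most $r_i+3\alpha C_1r_i+1\le3r_i$ to $\sum d(c_j)$. Free blocks contribute nothing.

To count free blocks, give a word $\omega\in\{-,+\}^m$ the weight

$$W(\omega)=\sup\prod_{j<m}|f_a'(\zeta_j)|^{-1}.$$

The supremum is over $a,a'\in\mathcal I$, over orbit segments of $f_a$ and $f_{a'}$ that avoid $\Delta$ and have signs $\omega$, and over points $\zeta_j$ between their $j$-th points. Words that do not occur have weight $0$. Let $Z_m=\sum_\omega W(\omega)$.

**Lemma 3.** *There is $C_2=C_2(\alpha)$ such that $Z_m\le C_2e^{\alpha m/8}$ for all $m$, whenever $\mathcal I$ and $\epsilon$ are small enough.*

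*Proof.* For a nonempty cylinder $I_\omega$ of $f_0$, put $W^0(\omega)=\prod_{j<m}\sup_{f_0^j(I_\omega)}|f_0'|^{-1}$. Let $Z_m^0$ be the sum of these weights.

If $|f_0^m(I_\omega)|>\rho$, bounded distortion for the expanding map $f_0$ gives $W^0(\omega)\le C|I_\omega|$. Otherwise, by (R3)(i), $\omega$ has at most two extensions by $M$ letters. Hence $Z_{m+M}^0\le Z_m^0/4+C$, and $Z_m^0$ is bounded.

For fixed $m$, Lemma 1(a) gives $\limsup Z_m\le Z_m^0$ as $\mathcal I$ shrinks to $a_0$ and $\epsilon\to0$. So we can fix $m_0$ with $Z_{m_0}\le e^{\alpha m_0/8}$. Since $Z_{m+m'}\le Z_mZ_{m'}$ and $Z_m\le2^m$, the lemma holds with $C_2=2^{m_0}$. ∎

**Lemma 4.** *Condition (11) fails on a subset of $\mathcal I$ of measure $O(\epsilon)$.*

*Proof.* Let $\mathcal E_n$ be the set where (11) first fails at $m=n$. On this set $n=t_k$ for some $k\le n/N$. Replace $r_k$ by $\min(r_k,n)$; we still have $\sum_{i\le k}r_i>\alpha n$.

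The *code* of $a\in\mathcal E_n$ records $t_i,r_i,p_i$ and the sign of $c_{t_i}$ for $i<k$. It also records $r_k$ and the sign words of the $k$ free blocks. The later signs in a bound block repeat those of $c_1,c_2,\dots$. So the code determines the sign of every $c_j$ with $j<n$.

Let $a\ne a'$ have the same code, and put $e_j=c_j(a')-c_j(a)$. Then $e_1=v_0$ and

$$e_{j+1}=f_a'(\zeta_j)\,e_j+v_j,\qquad v_j=(f_{a'}-f_a)(c_j(a')),$$

with $\zeta_j$ between $c_j(a)$ and $c_j(a')$. Writing $\Lambda_j=\prod_{i=1}^jf_a'(\zeta_i)$, we get

$$e_n=\Lambda_{n-1}\sum_{j=0}^{n-1}v_j/\Lambda_j.\tag{12}$$

Both parameters are slow up to time $n-1$, and $d(\zeta_j)\le d(c_j(a))+d(c_j(a'))$. So (9) gives $|\Lambda_j|\ge e^{\chi j/2}$ for $j<n$.

Divide the sum in (12) by $a'-a$. Its terms are bounded by $Ce^{-\chi j/2}$. Each fixed term tends to the corresponding term of $J$ as $\mathcal I$ and $\epsilon$ shrink, and the term $j=0$ tends to zero. Since $n>N$, the quotient has modulus at least $|J|/2$. As $|e_n|\le C\delta e^{-r_k}$, we obtain

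$$|a-a'|\le C\delta e^{-r_k}/|\Lambda_{n-1}|.\tag{13}$$

In particular $|a-a'|\le C\delta e^{-\chi n/2}$. For $j\le C_1\alpha n$ it follows that $|e_j|\le C^j|a-a'|\le\vartheta_j$, provided $\alpha$ is small and $N$ is large. Hence

$$|\zeta_{t_i+j}-c_j(a)|\le2\vartheta_j\qquad(1\le j<p_i,\ i<k).$$

By (9), (10) and Lemma 2, the $i$-th bound block contributes a factor at least $c\alpha e^{3r_i/4}$ to $|\Lambda_{n-1}|$. A free block with word $\omega$ contributes at least $1/W(\omega)$. Thus (13) bounds the diameter of the set of parameters with a given code.

Now sum over codes. There are at most $2C_1r_i$ choices for $p_i$ and the sign of $c_{t_i}$. By Lemma 3, with constants $C_3,C_4\geq1$ independent of $N$,

$$|\mathcal E_n|\le C\delta\,e^{\alpha n/8}\sum_{k\le n/N}\binom nk\sum_{r_1+\dots+r_k>\alpha n}\ \prod_{i=1}^kC_3r_ie^{-3r_i/4}\le C\delta\,e^{\alpha n/8-\alpha n/2}\,(eNC_4)^{n/N}.$$

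For large $N$ this is at most $C\delta e^{-\alpha n/4}$. Summing over $n$ finishes the proof. ∎

We next construct the periodic windows. Take $a\ne a'$ in $\mathcal I$ and apply (12) to their limit maps. If the two orbits of $0$ never had opposite signs, we would get $|a-a'|\le Ce^{-\chi n}$ for all $n$. So they have opposite signs at some time $j$.

For small $\epsilon$ there is then an $a''$ between $a$ and $a'$ with $c_j(a'')=0$. For any parameter $\tilde a\in\mathcal I$, (5) gives

$$|f_{\tilde a}^j(x)|\le C(|\tilde a-a''|+x^2/\epsilon),\qquad |(f_{\tilde a}^j)'(x)|\le C|x|/\epsilon.$$

So $f_{\tilde a}$ has an attracting cycle whenever $|\tilde a-a''|\le c\epsilon$. The matching upper bound follows from Lemma 4, because Section D shows that almost every orbit has a positive exponent when (11) holds.

## D. Decay of correlations

Fix a parameter satisfying (11).

**Lemma 5.** *There is a partition of $Y$ into countably many intervals, up to a null set, and an integer $R\geq1$ constant on each, such that $\mathcal F=f^R$ maps each interval diffeomorphically onto $Y$. On each interval,*

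$$|\mathcal F'|\ge e^\chi,\qquad\sum_{j<R}|(f^j)'|\le C|\mathcal F'|,\qquad\Big|\log\frac{\mathcal F'(x)}{\mathcal F'(y)}\Big|\le C|\mathcal F(x)-\mathcal F(y)|^{1/2},\tag{14}$$

*where $C$ may depend on $\epsilon$. Moreover $\int_Ye^{\theta'R}<\infty$ for some $\theta'>0$, and $h_1,h_2$ are inverse branches of $\mathcal F$. Almost every point of $I$ lies in an interval mapped diffeomorphically onto $Y$ by an iterate of $f$.*

*Proof.* **An expanding acceleration.** Let $V$ be one of the two intervals of depth $r$. Put $p_V=\min_Vp(x)$ and $p^*=\max(N,p_V)$. We claim that, for $x,y\in V$ and $j\le p^*$,

$$\big|\log\big((f^j)'(x)/(f^j)'(y)\big)\big|\le C|x-y|/|x|,\tag{15}$$

with $C$ independent of $N$. By (5), it suffices to sum $|f^i(x)-f^i(y)|/|f^i(x)|$ over $i<j$.

For $1\le i<p_V$, (9) and (10) give $|f^i(x)-f^i(y)|\le C\vartheta_i|x-y|/|x|$, and $\sum\vartheta_i/|c_i|\le1/4$. The terms with $1\le i<N$ add up to at most $C_N|x-y|\le C_N\delta|x-y|/|x|$, and $C_N\delta\le1$ for small $\epsilon$. This proves (15).

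Put $\chi'=\min(\chi/2,1/(12C_1))$. At one point of $V$, choose $q\in[0,p^*]$ maximizing $e^{-\chi'q}|(f^q)'|$. Compare with the values at $p_V$ and at $N$, and use (15). Throughout $V$ we get

$$e^{-\chi'q}|(f^q)'|\ge c\max\big(e^{2r/3},e^{\chi N/2-r}\big),\qquad |(f^j)'|\le Ce^{-\chi'(q-j)}|(f^q)'|\quad(j\le q).\tag{16}$$

For large $N$ the first bound exceeds $e^\chi$, so $q\ge1$.

Cut $V$ into $\lceil e^{r/3}\rceil$ equal pieces and define $\hat f=f^q$ on each. On the two components of $I\setminus\Delta$, put $\hat f=f$. On a piece of $V$,

$$|x-y|\le C\delta e^{-4r/3},\qquad |x-y|\le Ce^{-2r/3}|\hat f(x)-\hat f(y)|.$$

Insert the geometric mean of these bounds into (15). Together with (16), this shows that the branches of $\hat f$ in $\Delta$ satisfy (14). The two outer branches satisfy it by (5). By geometric summation, all compositions of branches satisfy (14) with a common constant.

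**Growth of intervals.** Give a composition of branches, equal to $f^T$, the weight $e^{\theta T}\sup|(f^T)'|^{-1}$. Here $0<\theta\le\chi'$ is fixed so that $2e^{(\theta-\chi)M}\le1/3$. Weights are submultiplicative, and each outer branch has weight at most $1$. By (16), the branches in $\Delta$ have total weight

$$\varsigma\le C\sum_{r\ge1}e^{r/3}\min\big(e^{-2r/3},e^{r-\chi N/2}\big),$$

which tends to zero as $N\to\infty$. By (R3)(i), the branches of $\hat f^M$ meeting an interval of length at most $\rho$ have total weight at most

$$1/3+(2+\varsigma)^M-2^M\le1/2.$$

Given any interval, iterate $\hat f^M$ at least once, and stop each piece when its image is first longer than $\rho$. The pieces produced at step $j$ have total weight at most $C2^{-j}$. So almost every point is stopped. The number $T$ of iterates of $f$ used satisfies $\int e^{\theta T}\le C$, uniformly in the starting interval.

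**Returns to $Y$.** By (R3)(ii), the middle third of each stopped image contains $h(Y)$ for one of finitely many branches $h$. These branches avoid $\Delta$. Let the corresponding points return to $Y$. Restart the procedure on the two remaining intervals, each of length at least $\rho/3$.

By bounded distortion, a fixed fraction of the remaining points returns in each round. So the set entering round $k$ has measure at most $Ce^{-ck}$. On that set, the total time $T_k$ at the end of round $k$ satisfies $\int e^{\theta T_k}\le C^k$. By Hölder's inequality, the return time has a finite exponential moment.

Apply this construction to the three components of $Y\setminus(h_1(Y)\cup h_2(Y))$, and add the branches $h_1,h_2$. This defines $\mathcal F$. Applying it to $I$ gives the last assertion. ∎

We use the following form of [11, Theorem 2.1].

> Let $\mathcal F$ be a uniformly expanding map of an interval with countably many full branches, and let $\mathcal R$ be a roof function, $C^1$ on each branch and bounded away from zero. Assume that, over all inverse branches $h$, the functions $\log|h'|$ are uniformly Hölder, the derivatives $(\mathcal R\circ h)'$ are uniformly bounded, and $\sum_he^{\theta\sup\mathcal R\circ h}\sup|h'|<\infty$ for some $\theta>0$. Put $\mathcal R_n=\sum_{i<n}\mathcal R\circ\mathcal F^i$. Assume there is $c>0$ such that, for all large $n$, two inverse branches $g_1,g_2$ of $\mathcal F^n$ satisfy $\inf|(\mathcal R_n\circ g_1-\mathcal R_n\circ g_2)'|\ge c$.
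>
> Then the suspension semiflow has an ergodic invariant probability with density bounded above and below. For bounded $w$ and smooth $v$ compactly supported inside the columns of the suspension, the correlation of $v$ and $w$ at lag $t$ is at most $Ce^{-\gamma_0t}\|v\|_{C^3}\|w\|_\infty$, with $\gamma_0>0$.

Take $\mathcal R=\sum_{j<R}\tau\circ f^j$. Lemma 5 gives every hypothesis except the last one. For that one, take $g_i=h_i^n$. In the original coordinate, Lemma 1(b) and the chain rule give

$$-\frac K{L^2A}\,(\mathcal R_n\circ h_i^n)'=\Sigma_{h_i}+o(1).$$

The error is uniformly small when $n$ is large and $\mathcal I,\epsilon$ are small, because the series converge geometrically. So (R3)(iii) gives the last hypothesis.

Map a point $(y,t)$ of the suspension to the state of (1) a time $t$ after the start of a cycle with coordinate $y$. This map intertwines the two semiflows. Let $\mu$ be the image of the invariant probability. All these states lie in a compact set of histories. Birkhoff's theorem and the last assertion of Lemma 5 give property 1.

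A typical orbit returns under $\mathcal F$ at a positive rate per unit time, and each return expands by at least $e^\chi$. During each silence, $x$ is a fixed smooth function of $m_2/m_1$ with nonzero derivative. This gives property 2.

For property 3, let $v$ and $w$ be the lifts of $m_i$ and $m_j$ to the suspension. The columns of height greater than $\mathcal T$ have total measure at most $Ce^{-c\mathcal T}$. The other columns have width at least $e^{-C\mathcal T}$ and roofs of slope at most $e^{C\mathcal T}$. On them, $v$ is $e^{C\mathcal T}$-Lipschitz by Gronwall's inequality.

Keep $v$ only on these columns, at distance more than $2e^{-C'\mathcal T}$ from their boundaries, and mollify at scale $e^{-C'\mathcal T}$. For large $C'$ the resulting function $\tilde v$ satisfies

$$\|v-\tilde v\|_{L^1}\le Ce^{-c\mathcal T},\qquad\|\tilde v\|_{C^3}\le Ce^{3C'\mathcal T}.$$

The correlation of $v$ and $w$ at lag $t$ is therefore at most $Ce^{-c\mathcal T}+Ce^{3C'\mathcal T-\gamma_0t}$. Take $\mathcal T$ to be a small multiple of $t$. With property 1 this gives (2), and the Proposition is proved. ∎

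## E. Proofs of the theorems

**A common step.** Suppose that (R1) holds and that $0$ is not periodic for $f_0$. Every orbit meets $0$ at most once, so every point lies in at most two cylinders of a given length. By compactness, (R3)(i) holds for some $\rho$.

By expansion, every interval contains an interior point whose orbit reaches $0$. Choose such points, different from $0$, in the cells of a fine grid. Pulling back from the first visit to $0$ shows that (R3)(ii) holds for every small enough $Y$ centered at $0$.

Moreover, every interval contains the image of a clean branch on $Y$. Indeed, an interval of length at most $\rho$ has at least half its length in one cylinder of length $M$, and this part is stretched more than eightfold. Repeating this gives an image longer than $\rho$, to which (ii) applies.

Let $h$ be a clean branch whose image lies just to the right of $0$. Define its mirror $\hat h<0$ by $f_0\circ\hat h=f_0\circ h$. The two images are disjoint and interior to $Y$, and $h',\hat h'$ have opposite signs. If $h$ inverts $f_0^k$, then

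$$\Sigma_h=S+h'\,\Sigma_h\circ h,\qquad\Sigma_{\hat h}=S+\hat h'\,\Sigma_{\hat h}\circ\hat h,\qquad S=\sum_{i<k}\frac{dy_{-i}}{dy},\tag{17}$$

with the same $S$ in both. We verify (R3)(iii) for such a pair. All computations below use the original coordinate $x$.

**Proof of Theorem 2.** Here $P(t)=e^t-1-t$ and $A=0.0051709\ldots$. Differentiating (3) gives

$$-f_0'=\frac{\ell\,[DP'(t)+P(t)-A]/A-e^{-z}}{e^{-z}+\ell P'(t)},\qquad t=D-z.$$

So $f_0'<-5/3$ whenever $\ell\,\Theta(D-z)>8/3$, where

$$\Theta(t)=(D/A-5/3)P'(t)+P(t)/A-1$$

is increasing. The condition $x\ge-1$ means $1-e^{-z}\le\ell P(D-z)$. In each row of the table, the third and fourth columns show that this forces $z<z_*$. The product of the last two columns exceeds $8/3$.

| $K_1$ | $z_*$ | $1-e^{-z_*}$ | $\ell P(D-z_*)$ | $\Theta(D-z_*)$ | $\ell$ |
|---|---|---|---|---|---|
| $[3,7]$ | $0.021$ | $>0.0207$ | $<0.0204$ | $>1.07$ | $>2.71$ |
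| $[7,20]$ | $0.038$ | $>0.0372$ | $<0.0356$ | $>0.50$ | $>6.33$ |
| $[20,40]$ | $0.050$ | $>0.0487$ | $<0.0461$ | $>0.15$ | $>18.09$ |

Thus $f_0'<-5/3$ on $[-1,0]$ for all $K_1\in[3,40]$, and (R1) holds.

For (R2), use $\beta=1/(\ell A)$ as the parameter. By (3), $\partial_\beta f_0=-(1-e^{-z})(1-f_0')$ on the left branch, and $\partial_\beta f_0=0$ on the right branch.

Let $x_1=-1,x_2,\dots$ be the successive negative points of the orbit of $0$. Let $\kappa_i\in[0,\kappa_1]$ be the corresponding values of $1-e^{-z}$, and put $\Lambda_i=\prod_{j\le i}|f_0'(x_j)|$. The series $J$ becomes

$$\sum_{i\ge1}(-1)^{i-1}\kappa_i\big(\Lambda_{i-1}^{-1}+\Lambda_i^{-1}\big).$$

Keep the first term and bound every negative term using $\kappa_i\le\kappa_1$. Each partial sum is then at least

$$\kappa_1\Big(1-\sum_{i\ge2}(3/5)^i\Big)=\kappa_1/10>0.$$

If the orbit first returns to $0$ at time $k$, this shows that $\partial_\beta c_k\ne0$. Such parameters are isolated for each $k$. So (R2) holds with at most countably many exceptions.

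For (R3), let $x_*\in(-1,0)$ be the fixed point. We claim that every interval has an iterate containing $x_*$ in its interior. Suppose not. An iterate that has $0$ in its interior is mapped to an interval $[-1,y]\subset[-1,x_*]$ at least $5/8$ as long. The next step stretches it by $5/3$, a net gain of $25/24$. Other iterates are stretched by $5/3$ on the left, or translated for a bounded number of consecutive steps on the right. The lengths would grow without bound, which is impossible.

Take a small interval $V$ just to the right of $0$, and $k$ with $x_*$ interior to $f_0^k(V)$. Pull $Y$ back $j$ times along the left branch. These pullbacks shrink to $x_*$ without containing it. For large $j$ they therefore lie inside the image of a single monotone piece of $f_0^k|_V$. This gives a clean branch $h:Y\to V$ that begins with $j$ left pullbacks.

The first $j+1$ terms of $\Sigma_h$ and $\Sigma_{\hat h}$ start with $1$ and alternate in sign, with ratios at most $3/5$ in modulus. The remainder is $O((3/5)^j)$. So both functions are positive on $Y$ for large $j$, and (17) gives (R3)(iii).

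Hence all but countably many $K_1\in[3,40]$ are regular. Cover a compact set of regular values, of nearly full measure, by finitely many intervals from the Proposition, and let $\epsilon\to0$. ∎

**The short-delay limit.** Put $z=D^2\zeta$ and $t=D\omega$ in (3), with $\zeta\geq0$ and $\lambda>-1$ in compact sets. As $D\to0$,

$$A\sim\frac{\psi(0)D^{\nu+1}}{\nu+1},\qquad\ell A\sim\frac{(\lambda+1)D^2}{(\nu+1)^2},\qquad\ell\,\Pi=O(D^3).$$

For each $\omega>0$,

$$\frac{\Pi}{\psi(0)D^{\nu+2}}\to\zeta,\qquad\frac{\Phi'(1-e^{-t}+\theta\ell e^{z-t}\Pi)}{\psi(0)D^{\nu-1}}\to\nu\omega^{\nu-1}.$$

These limits hold in $C^1$ with respect to $(\zeta,\lambda)$, with bounds uniform in $\omega$ and $\theta$. By dominated convergence,

$$x\to-\frac{(\nu+1)^2\zeta}{\lambda+1},\qquad f_0\to-1-\frac{(\nu+1)^2\zeta}{\lambda+1}+(\nu+1)^2\zeta,$$

again in $C^1$. So the left branch of $f_0$ converges to that of $F_\lambda$ in $C^1$ with respect to $(x,\lambda)$, on compact sets. The right branches coincide. Since $z=O(D^2)<D$, Lemma 1 applies on any fixed compact interval of $x$ once $D$ is small.

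**Proof of Theorem 1.** For $|\lambda|<1$, the map $F_\lambda$ sends $I=[-2/(1+\lambda),\,1/2]$ into a compact interval of negative numbers interior to $I$. It is a contraction there. By the limit above and Lemma 1(a), the same holds for $f$, locally uniformly in $\lambda$. So $f$ has a fixed point attracting all of $I$, and all solutions starting in $\mathcal U$ converge to the corresponding periodic solution. ∎

**Proof of Theorem 3.** We first check (R1)–(R3) for $F_\lambda$ when $\lambda>1$ is transcendental. Condition (R1) is clear. Each $c_j$, $j\ge1$, is a nonzero integer polynomial in $\lambda$, so $c_j\ne0$.

Write the negative points of this orbit as $-y_i$. Then $y_1=1$ and $y_{i+1}=1-\{\lambda y_i\}<1$, where braces denote the fractional part. Moreover

$$J=\sum_{i\ge1}y_i(-\lambda)^{-i}=-\frac1\lambda\int_0^1\varphi,\qquad\varphi=\sum_{i\ge1}(-\lambda)^{1-i}\,\mathbf 1_{[0,y_i]}.$$

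The map $y\mapsto1-\{\lambda y\}$ is the negative beta transformation. It has a unique absolutely continuous invariant probability, and $\varphi$ is Ito and Sadahiro's formula for its unnormalized density [12].

To check the formula, note that the transfer operator sends $\mathbf 1_{[0,y_i]}$ to $y_i+(y_{i+1}-\mathbf 1_{[0,y_{i+1}]})/\lambda$. So it fixes $\varphi$, and hence also the positive and negative parts of $\varphi$. By uniqueness, $\varphi$ has one sign. Since $\varphi(y)\to1$ as $y\to1$, we get $J\ne0$. This is (R2).

In (17), $S$ is an integer polynomial in $1/\lambda$ with positive constant term, so $S\ne0$. The branches are affine, so $\Sigma_h=S/(1-h')$ and $\Sigma_{\hat h}=S/(1-\hat h')$. These differ, which gives (R3).

Now let $(D,\lambda')$ be close to $(0,\lambda)$. Conditions (R1) and (R3) persist for $f_0$. The orbit of $0$ avoids $0$ for as many steps as we wish, and the series $J$ has uniformly small tails. So all its sufficiently long partial sums stay away from zero, for as long as they are defined. As in the proof of Theorem 2, for each fixed $D$ only countably many nearby $\lambda'$ have a periodic turning point. All the others are regular.

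Finally, choose a compact set of transcendental numbers in $\mathcal J$ whose complement in $\mathcal J$ has measure less than $\eta/2$. By compactness, for every small $D$ all but countably many of its points are regular. Fix such a $D$ and any $\bar D\ge D$. The Proposition, applied to a finite cover as in the proof of Theorem 2, removes a further set of measure less than $\eta/2$ once $|K_0|$ is large. ∎
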